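# A Short Stability Proof for Singularity-free Formation Path Following of Underactuated AUVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of an amended form of the stability theorem of Matouš, Pettersen, Varagnolo and Paliotta for formations of underactuated underwater vehicles. As in their work, the avoidance tasks are inactive and the low-level controller tracks exponentially. Two scalar inequalities give uniform semiglobal exponential stability whenever the commanded speed is bounded. One small-gain estimate bounds the sway and heave velocities, and hence the commanded speed, near the zero-error manifold. It requires a damping condition and bounds on the path curvature and its derivative. The two amendments are the speed bound, which the original proof uses tacitly, and a factor $\sqrt n$ in the damping condition for $n$ vehicles. An example shows that neither can simply be omitted for the closed-loop equations.

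## 1. Introduction

An underactuated autonomous underwater vehicle (AUV) has no direct control of its sway and heave. A stability proof for a guidance law must therefore show both that the tracking errors decay and that these two velocities stay bounded.

The established approach combines cascade theory with a quadratic Lyapunov function for the unactuated velocities. It was used by Belleter et al. (2019) for one vessel, by Eek et al. (2020) for two, and by Matouš et al. (2021) for fleets of AUVs with five degrees of freedom. Matouš et al. (2022), cited below as MPVP, treat a null-space-based behavioral (NSB) algorithm in six degrees of freedom. Their Theorem 1 makes two claims:

1. The errors are uniformly semiglobally exponentially stable (USGES).
2. Under a condition $Y_{\min}>aX_{\max}$, sway and heave are bounded near the zero-error manifold.

MPVP derive the first claim from two results of Pettersen (2017). For the second, they resolve an algebraic loop in the angular velocity by expanding a determinant and bounding it term by term. We know of no other proof.

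This paper replaces the cascade theory by direct integration, and the determinant by one geometric inequality. Boundedness only concerns large velocities, at which the ocean current and the constant parts of the hydrodynamic coefficients are of lower order. They therefore never have to be expanded. The estimate holds in a neighborhood of the manifold, while the computation of MPVP is made on the manifold itself. The error coordinates and the use of their Euclidean norms as Lyapunov functions are taken from MPVP.

We do not prove the printed statement verbatim, because it needs two amendments. The first claim needs a bound on the commanded speed, which MPVP treat as a constant in their cascade argument. The second needs a factor $\sqrt n$, which they lose in passing from one vehicle to the fleet. With that factor restored, their condition implies ours.

Sections 2–4 recall the model, the objective and the controller. Section 5 states and proves the theorem. Section 6 compares it with the original statement, and Section 7 concludes.

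## 2. The AUV Model

Angled brackets denote concatenation. Vehicle $i\in\{1,\dots,n\}$ has position $\mathbf p_i$, attitude $\mathbf R_i\in SO(3)$, surge velocity $u_i$, sway and heave velocities $\boldsymbol\eta_i=\langle v_i,w_i\rangle$, and angular velocity $\boldsymbol\omega_i=\langle p_i,q_i,r_i\rangle$. The constant current $\mathbf V_c$ has body-frame components $\langle u_{c,i},\boldsymbol\eta_{c,i}\rangle=\mathbf R_i^{\rm T}\mathbf V_c$. We write
$$u_{r,i}=u_i-u_{c,i},\qquad \mathbf v_u=\langle\boldsymbol\eta_1,\dots,\boldsymbol\eta_n\rangle,\qquad \rho=\|\mathbf v_u\|.$$

**Assumption 1** (MPVP, Assumptions 1–4). The vehicles follow the rigid-body model of Fossen (2011). They are torpedo-shaped with port-starboard and top-bottom symmetry, linearly damped, and neutrally buoyant with vertically aligned centers of gravity and buoyancy. The actuators cause no sway or heave acceleration.

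The resulting model is $\dot{\mathbf p}_i=\mathbf R_i\langle u_i,\boldsymbol\eta_i\rangle$, $\dot{\mathbf R}_i=\mathbf R_i\mathbf S(\boldsymbol\omega_i)$, where $\mathbf S$ is the cross-product matrix, and
$$\dot{\boldsymbol\eta}_i=\mathbf X_i\boldsymbol\omega_i+\mathbf Y_i(\boldsymbol\eta_i-\boldsymbol\eta_{c,i})+\dot{\boldsymbol\eta}_{c,i},\tag{1}$$
$$\mathbf X_i=\begin{bmatrix}0&0&X_v(u_{r,i})\\0&X_w(u_{r,i})&0\end{bmatrix},\qquad \mathbf Y_i=\begin{bmatrix}Y_v(u_{r,i})&Z_v(p_i)\\Z_w(p_i)&Y_w(u_{r,i})\end{bmatrix}.$$
Here $\|\dot{\boldsymbol\eta}_{c,i}\|\le\|\mathbf V_c\|\|\boldsymbol\omega_i\|$. The six coefficient functions are affine, with slopes $X_{v1},\dots,Z_{w1}$. Put
$$\bar x=\max\{|X_{v1}|,|X_{w1}|\},\quad \bar y=\max\{|Y_{v1}|,|Y_{w1}|\},\quad \underline y=\min\{|Y_{v1}|,|Y_{w1}|\}.$$
Because the mass matrix is positive definite (see Appendix A.2),
$$\bar x=0\ \Longrightarrow\ \underline y>0.\tag{2}$$

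**Assumption 2** (MPVP, Assumption 5). Given references $u_{d,i},\mathbf R_{d,i},\boldsymbol\omega_{d,i}$, let $\widetilde{\mathbf R}_i=\mathbf R_{d,i}^{\rm T}\mathbf R_i$. Let $\widetilde{\mathbf X}$ concatenate the errors $\langle u_i-u_{d,i},\operatorname{logm}\widetilde{\mathbf R}_i,\boldsymbol\omega_i-\widetilde{\mathbf R}_i^{\rm T}\boldsymbol\omega_{d,i}\rangle$. There are $K_0,\lambda_0>0$ such that
$$\|\widetilde{\mathbf X}(t)\|\le K_0e^{-\lambda_0t}\|\widetilde{\mathbf X}(0)\|.\tag{3}$$

For the second claim we also use a property of the damping that MPVP invoke within their proof.

**Assumption 3.** The quadratic form of $\mathbf Y_i$ is negative definite for all sufficiently large $u_{r,i}$ and every roll rate $p_i$.

This forces $Y_{v1},Y_{w1}\le0$ and $Z_{v1}=-Z_{w1}=:\zeta$. Define
$$X_{\max}=\max_i\|\mathbf X_i\|,\qquad Y_{\min}=\min_i\min_{\|\boldsymbol\eta\|=1}\left(-\boldsymbol\eta^{\rm T}\mathbf Y_i\boldsymbol\eta\right).$$
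Both depend only on the $u_{r,i}$. We do not assume that they are bounded.

## 3. Formation Path Following

The path $\mathbf p_p(\xi)$ is smooth and regular. The controller is invariant under reparametrization, so we let $\xi$ be arc length. Let $\mathbf R_p(\xi)$ be the path-tangential frame, and define $\boldsymbol\kappa$ and $\boldsymbol\iota$ by
$$\mathbf p_p'=\mathbf R_p\mathbf e_1,\qquad \mathbf R_p'=\mathbf R_p\mathbf S(\boldsymbol\kappa),\qquad \boldsymbol\iota=\boldsymbol\kappa',\qquad \mathbf e_1=\langle1,0,0\rangle.$$

*Remark.* MPVP assume bounded second and third derivatives of the path in order to bound $\boldsymbol\kappa$ and $\boldsymbol\iota$. We use these two bounds directly. For a frame that does not twist about the tangent, $\boldsymbol\kappa=\mathbf R_p^{\rm T}(\mathbf p_p'\times\mathbf p_p'')$ and $\boldsymbol\iota=\mathbf R_p^{\rm T}(\mathbf p_p'\times\mathbf p_p''')$.

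The formation is specified by constant offsets $\mathbf p_{f,i}$ whose sum is zero. With the barycenter $\mathbf p_b=\frac1n\sum_i\mathbf p_i$, the path-following and formation-keeping errors are
$$\mathbf p_b^p=\langle x,y,z\rangle=\mathbf R_p^{\rm T}(\mathbf p_b-\mathbf p_p),\qquad \widetilde{\boldsymbol\sigma}_2=\langle\mathbf p_i-\mathbf p_b-\mathbf R_p\mathbf p_{f,i}\rangle_{i<n}.$$
The total error is $\boldsymbol\chi=\langle\widetilde{\boldsymbol\sigma}_2,\mathbf p_b^p,\widetilde{\mathbf X}\rangle$. We denote by $\mathcal M$ the manifold $\boldsymbol\chi=\mathbf 0$, on which $\xi$ and $\mathbf v_u$ are arbitrary.

## 4. Control System

We recall the controller of MPVP in the mode that their theorem covers, with collision avoidance, obstacle avoidance and depth limiting inactive.

### 4.1 NSB velocity

Let $\Delta_0,k_\xi,\upsilon_{2,\max},u_{\min}>0$, and let $\boldsymbol\Lambda_2$ be positive definite. The design constant $k=k_{\rm NSB}\in(0,1)$ satisfies $k\ge(1+k_\xi)k_0$, where $k_0=\sup_{i,\xi}\|\boldsymbol\kappa\|\|\mathbf p_{f,i}\|$. The commanded speed is
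$$U=U_{\rm LOS}=\frac{\upsilon_{2,\max}+\sqrt{\rho^2+u_{\min}^2}}{1-k}.\tag{4}$$
With $\Delta^2=\Delta_0^2+\|\mathbf p_b^p\|^2$ and $D^2=\Delta^2+y^2+z^2$, the line-of-sight direction and the path update are
$$\boldsymbol\ell=\frac{\langle\Delta,-y,-z\rangle}{D},\qquad \dot\xi=U\gamma,\qquad \gamma=\frac\Delta D+\frac{k_\xi x}{\sqrt{1+x^2}}.$$
The NSB velocity of vehicle $i$ is
$$\boldsymbol\upsilon_i=U\mathbf R_p(\boldsymbol\ell+\gamma\,\boldsymbol\kappa\times\mathbf p_{f,i})+\boldsymbol\upsilon_{2,i},\tag{5}$$
$$\langle\boldsymbol\upsilon_{2,1},\dots,\boldsymbol\upsilon_{2,n}\rangle=-\upsilon_{2,\max}\frac{\tanh N}{N}\,\mathbf J_2^\dagger\boldsymbol\Lambda_2\widetilde{\boldsymbol\sigma}_2,\qquad N=\|\mathbf J_2^\dagger\boldsymbol\Lambda_2\widetilde{\boldsymbol\sigma}_2\|.$$
The pseudoinverse $\mathbf J_2^\dagger$ of the formation Jacobian appends to $n-1$ vectors the negative of their sum. Hence the mean of the $\boldsymbol\upsilon_i$ is $U\mathbf R_p\boldsymbol\ell$, which has norm $U$. Since $|\gamma|\le1+k_\xi$, we also have
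$$\sqrt{\rho^2+u_{\min}^2}\le\|\boldsymbol\upsilon_i\|\le2U.$$

### 4.2 Surge and orientation references

Let $u_{d,i}=(\|\boldsymbol\upsilon_i\|^2-\|\boldsymbol\eta_i\|^2)^{1/2}$ and $\mathbf v_{d,i}=\langle u_{d,i},\boldsymbol\eta_i\rangle$. For a nonzero vector $\mathbf b(t)$, put $\boldsymbol\omega_{\mathbf b}=\mathbf b\times\dot{\mathbf b}/\|\mathbf b\|^2$. The orientation reference satisfies
$$\mathbf R_{d,i}\mathbf v_{d,i}=\boldsymbol\upsilon_i,\qquad \boldsymbol\omega_{d,i}=\mathbf R_{d,i}^{\rm T}\boldsymbol\omega_{\boldsymbol\upsilon_i}-\boldsymbol\omega_{\mathbf v_{d,i}}.\tag{6}$$
We use the desired surge velocity in (6), as the closed-loop equations of MPVP do.

Through (1), the right-hand side of (6) depends on the angular velocities. This is the algebraic loop. Assumption 2 presupposes that the references are defined, and we do not study their existence. Our estimates apply to every solution on its interval of existence.

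## 5. Closed-Loop Analysis

The closed loop is time-invariant, so we start at $t=0$. By (6), $\dot{\mathbf p}_i=\boldsymbol\upsilon_i+\mathbf g_i$ with
$$\mathbf g_i=(\mathbf R_i-\mathbf R_{d,i})\mathbf v_{d,i}+(u_i-u_{d,i})\mathbf R_i\mathbf e_1.$$
A chord is no longer than its arc, so $\|\mathbf R_i-\mathbf R_{d,i}\|\le\|\operatorname{logm}\widetilde{\mathbf R}_i\|$. Thus $\|\mathbf g_i\|\le(2U+1)\|\widetilde{\mathbf X}\|$. Writing $\bar{\mathbf g}$ for the mean of the $\mathbf g_i$, we obtain from (5)
$$\begin{aligned}\dot{\mathbf p}_b^p&=-U\Big\langle\frac{k_\xi x}{\sqrt{1+x^2}},\frac yD,\frac zD\Big\rangle-U\gamma\,\boldsymbol\kappa\times\mathbf p_b^p+\mathbf R_p^{\rm T}\bar{\mathbf g},\\ \dot{\widetilde{\boldsymbol\sigma}}_2&=-\upsilon_{2,\max}\frac{\tanh N}{N}\boldsymbol\Lambda_2\widetilde{\boldsymbol\sigma}_2+\langle\mathbf g_i-\bar{\mathbf g}\rangle_{i<n}.\end{aligned}\tag{7}$$
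Take the inner product of each equation with its own error. Use $D\le\Delta_0+\sqrt2\|\mathbf p_b^p\|$, $\tanh N\ge N/(1+N)$ and $U\ge u_{\min}$. With $\phi(e)=e/(1+e)$, this gives constants $\alpha,C>0$ such that, almost everywhere,
$$\frac{\rm d}{{\rm d}t}\|\mathbf p_b^p\|\le U\left(-\alpha\phi(\|\mathbf p_b^p\|)+C\|\widetilde{\mathbf X}\|\right),\tag{8}$$
$$\frac{\rm d}{{\rm d}t}\|\widetilde{\boldsymbol\sigma}_2\|\le-\alpha\phi(\|\widetilde{\boldsymbol\sigma}_2\|)+CU\|\widetilde{\mathbf X}\|.\tag{9}$$

The algebraic loop is handled by the following inequality, proved in Appendix A.1. We omit the vehicle index and write $\boldsymbol\eta^\perp=\langle w,-v\rangle$.

**Lemma 1.** *Suppose that, at some instant,*
$$\dot{\boldsymbol\upsilon}=\theta\boldsymbol\upsilon+\boldsymbol\varpi\times\boldsymbol\upsilon+\mathbf d,\qquad \dot{\boldsymbol\eta}=\theta\boldsymbol\eta+\varphi\boldsymbol\eta^\perp+\mathbf h$$
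*for scalars $\theta,\varphi$ and vectors $\boldsymbol\varpi,\mathbf d,\mathbf h$. Then*
$$u_d\|\boldsymbol\omega_d\|\le u_d\|\boldsymbol\varpi\|+u_d|\varphi|\frac{\|\boldsymbol\eta\|}{\|\boldsymbol\upsilon\|}+\|\mathbf d\|+\|\mathbf h\|.$$

Finally, let $s=(1-k)/(1-k_0)\in(0,1)$ and define
$$a_p=\sup_{i,\xi}\frac{\|\boldsymbol\kappa\|+\sqrt2\,\|\boldsymbol\iota\times\mathbf p_{f,i}\|}{1-k},\qquad k_\star=\bar x+s|\zeta|,\qquad a_\star=\frac{\sqrt n\,a_p+\bar y}{1-k_\star}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) The origin $\boldsymbol\chi=\mathbf 0$ is USGES for bounded commanded speed. That is, for all $\delta,\bar U>0$ there are $K,\lambda>0$ such that every solution with $\|\boldsymbol\chi(0)\|\le\delta$ and $U\le\bar U$ satisfies*
$$\|\boldsymbol\chi(t)\|\le Ke^{-\lambda t}\|\boldsymbol\chi(0)\|.$$

*(ii) Suppose also that Assumption 3 holds, that $\boldsymbol\kappa$ and $\boldsymbol\iota$ are bounded, that $k_\star<1$, and that*
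$$Y_{\min}\ge aX_{\max}\ \text{ on }\mathcal M\quad\text{for some constant }a>a_\star.\tag{10}$$
*Then there are $\delta_0,\rho_0>0$ such that $\|\boldsymbol\chi(0)\|\le\delta_0$ implies*
$$\|\mathbf v_u(t)\|\le\max\{\|\mathbf v_u(0)\|,\rho_0\}.$$
*Moreover, $\mathbf v_u$ is bounded along every solution defined for all $t\ge0$. In both cases $U$ is bounded, so (i) applies.*

**Proof of (i).** Let $V$ be either $\|\mathbf p_b^p\|$ or $\|\widetilde{\boldsymbol\sigma}_2\|$. By (3), (8) and (9),
$$\dot V\le-\alpha'\frac{V}{1+V}+B\|\boldsymbol\chi(0)\|e^{-\lambda_0t},$$
where $\alpha'=\alpha\min\{1,u_{\min}\}$ and $B=C\bar UK_0$. Dropping the negative term gives $V\le\bar V:=\delta(1+B/\lambda_0)$. The negative term is therefore at most $-\lambda V$, with $\lambda=\min\{\alpha'/(1+\bar V),\lambda_0/2\}$. Integrating again,
$$V(t)\le(1+2B/\lambda_0)\|\boldsymbol\chi(0)\|e^{-\lambda t}.$$
Together with (3), this proves (i).

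**Proof of (ii).** We first show that, for a sufficiently small $\varepsilon>0$, we have $\dot\rho<0$ whenever
$$\|\mathbf p_b^p\|\le\varepsilon,\qquad\|\widetilde{\mathbf X}\|\le\varepsilon,\qquad\rho\ge1/\varepsilon.\tag{11}$$
The constants in $O(\cdot)$ are independent of $\varepsilon$, of time and of the solution. Put
$$\hat u=\max_iu_{d,i},\qquad W=\|\langle u_{d,1}\boldsymbol\omega_1,\dots,u_{d,n}\boldsymbol\omega_n\rangle\|,$$
and let $E$ stand for any term that is $O(\varepsilon U^2+\varepsilon W)$.

*Step 1: orders of magnitude.* By (4), $(1-k)U=\rho+O(1)$ and $U\ge\rho\ge1/\varepsilon$. Since $\boldsymbol\ell=\mathbf e_1+O(\varepsilon)$ and $\gamma=1+O(\varepsilon)$,
$$\|\boldsymbol\upsilon_i\|=U\|\mathbf e_1+\boldsymbol\kappa\times\mathbf p_{f,i}\|+O(\varepsilon U)\ge(1-k_0)U-O(\varepsilon U).\tag{12}$$
As $s<1$, there is a constant $c>0$ such that, for small $\varepsilon$,
$$\|\boldsymbol\eta_i\|/\|\boldsymbol\upsilon_i\|\le s+O(\varepsilon),\qquad cU\le u_{d,i}\le2U.\tag{13}$$
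In particular, every term that is $O(U+\|\boldsymbol\omega_i\|)$ is of type $E$. Since $u_{r,i}=u_{d,i}+O(1)$,
$$\|\mathbf X_i\|=\bar xu_{d,i}+O(1),\qquad Y_{\min}=\underline y\min_iu_{d,i}+O(1).\tag{14}$$
Letting $\rho\to\infty$ on $\mathcal M$ in (10), and then using (2), we get
$$\underline y\ge a\bar x,\qquad\underline y>0.\tag{15}$$
By (12) and (13), each $u_{d,i}$ differs by $O(\varepsilon U)$ from its value on $\mathcal M$ at the same $\xi$ and $\mathbf v_u$. So (10) and (14) give, throughout the region (11),
$$aX_{\max}\le Y_{\min}+O(\varepsilon U).\tag{16}$$

*Step 2: the derivatives needed for Lemma 1.* Take $\theta=\dot U/U$, and write $\dot{\boldsymbol\eta}_i=\zeta p_i\boldsymbol\eta_i^\perp+\mathbf f_i$. By (1),
$$\mathbf f_i=\mathbf X_i\boldsymbol\omega_i+u_{d,i}\operatorname{diag}(Y_{v1},Y_{w1})\boldsymbol\eta_i+O(U+\|\boldsymbol\omega_i\|).$$
The concatenation $\mathbf f$ of these vectors therefore satisfies
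$$\|\mathbf f\|\le\bar xW+\bar y\hat u\rho+E.\tag{17}$$
We have $\rho\dot\rho=\mathbf v_u^{\rm T}\mathbf f$. By (4), $\theta=\vartheta\dot\rho/\rho$ with $\vartheta=(\rho/U)\,{\rm d}U/{\rm d}\rho\in[0,1]$. Hence $|\theta|\le\varepsilon\|\mathbf f\|$, which is of type $E$. The vectors $\mathbf h_i=\mathbf f_i-\theta\boldsymbol\eta_i$ satisfy
$$\|\langle\mathbf h_1,\dots,\mathbf h_n\rangle\|=\left\|\left(\mathbf I-\vartheta\,\mathbf v_u\mathbf v_u^{\rm T}/\rho^2\right)\mathbf f\right\|\le\|\mathbf f\|.\tag{18}$$

By (7), $\dot{\mathbf p}_b^p$ is $O(\varepsilon U)$, and so are $\dot{\boldsymbol\ell}$ and $\dot\gamma$. The term $\boldsymbol\upsilon_{2,i}$ is a bounded Lipschitz function of $\widetilde{\boldsymbol\sigma}_2$, so $\dot{\boldsymbol\upsilon}_{2,i}=O(U)$. Differentiating (5) thus gives
$$\dot{\boldsymbol\upsilon}_i=\theta\boldsymbol\upsilon_i+(U\mathbf R_p\boldsymbol\kappa)\times\boldsymbol\upsilon_i+\mathbf d_i,\qquad\|\mathbf d_i\|\le U^2\|\boldsymbol\iota\times\mathbf p_{f,i}\|+E.$$
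The mean of the $\boldsymbol\upsilon_i$ has norm $U$, so $\sum_iu_{d,i}^2\ge nU^2-\rho^2\ge(n-1)U^2$. If $n\ge2$, this gives $U\le\sqrt2\,\hat u$. If $n=1$, then $\mathbf p_{f,1}=\mathbf 0$. In both cases,
$$u_{d,i}U\|\boldsymbol\kappa\|+\|\mathbf d_i\|\le a_p\hat u\rho+E.\tag{19}$$

*Step 3: closing the loop.* Apply Lemma 1 with $\boldsymbol\varpi=U\mathbf R_p\boldsymbol\kappa$ and $\varphi=\zeta p_i$. Using (13), (19) and $|p_i|\le\|\boldsymbol\omega_i\|\le\|\boldsymbol\omega_{d,i}\|+\varepsilon$, we obtain
$$(1-s|\zeta|)\,u_{d,i}\|\boldsymbol\omega_i\|\le a_p\hat u\rho+\|\mathbf h_i\|+E.$$
Take the Euclidean norm over $i$ and insert (17) and (18):
$$(1-k_\star)W\le(\sqrt n\,a_p+\bar y)\hat u\rho+E.$$
For small $\varepsilon$, the $O(\varepsilon W)$ part of $E$ can be moved to the left. Hence
$$W\le a_\star\hat u\rho+O(\varepsilon U^2).$$
Now multiply (1) by $\boldsymbol\eta_i^{\rm T}/\rho$ and sum over $i$. By (13), (14) and (16),
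$$\begin{aligned}\dot\rho&\le\bar xW-Y_{\min}\rho+E\\&\le(a_\star X_{\max}-Y_{\min})\rho+O(\varepsilon U^2)\\&\le-(1-a_\star/a)\,\underline y\,c\,(1-k)U^2+O(\varepsilon U^2).\end{aligned}$$
Since $a>a_\star$ and $\underline y>0$, this is negative for small $\varepsilon$. Fix such an $\varepsilon$ and put $\rho_0=1/\varepsilon$.

*Step 4: reaching the neighborhood.* Choose $\varepsilon'\in(0,\varepsilon]$ with $C\varepsilon'\le\alpha\phi(\varepsilon)/2$. Suppose that $\|\widetilde{\mathbf X}\|\le\varepsilon'$ and $\|\mathbf p_b^p\|\ge\varepsilon$. Then (8) shows that $\|\mathbf p_b^p\|$ decreases at a rate of at least $u_{\min}\alpha\phi(\varepsilon)/2$, however large $U$ is.

By (3), every solution defined for all $t\ge0$ therefore satisfies the first two inequalities of (11) from some time $T$ on. For any solution with $\|\boldsymbol\chi(0)\|\le\delta_0:=\min\{\varepsilon,\varepsilon'/K_0\}$, they hold from $T=0$. In both cases, $\rho(t)\le\max\{\rho(T),\rho_0\}$ for $t\ge T$. ∎

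## 6. Comparison with the Original Statement

The proof of Theorem 2 does not depend on this section.

### 6.1 The damping condition

MPVP require $k_a<1$ and $Y_{\min}>aX_{\max}$ with $a=(a_{\rm NSB}+a_v)/(1-k_a)>0$. In their appendix, with $\xi$ as arc length,
$$a_{\rm NSB}=\frac1{1-k}\max_{i,\xi}\left[\|\boldsymbol\kappa\|+\left(1+\frac1{\|\mathbf e_1+\boldsymbol\kappa\times\mathbf p_{f,i}\|}\right)\|\boldsymbol\iota\times\mathbf p_{f,i}\|\right].$$
The norm in the denominator is less than $2$, so $a_{\rm NSB}\ge a_p$. Their $a_v$ and $k_a$ are long sums of nonnegative terms. Keeping only a few of these gives
$$a_v\ge\bar y+|Y_{v1}|+|Y_{w1}|\ge\bar y+2\underline y,$$
$$k_a\ge\max\{|X_{v1}+Z_{w1}+X_{v1}Z_{w1}|,\ |X_{w1}+Z_{v1}+X_{w1}Z_{v1}|\}.$$

**Proposition 3.** *Let Assumptions 1 and 3 hold, and let $\boldsymbol\kappa$ and $\boldsymbol\iota$ be bounded. Suppose that $k_a<1$ and that $Y_{\min}>aX_{\max}$ on $\mathcal M$ for*
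$$a=(\sqrt n\,a_{\rm NSB}+a_v)/(1-k_a).$$
*Then $k_\star<1$ and $a>a_\star$, so (10) holds.*

**Proof.** The derivation of (15) needs only $a>0$, so (15) holds. Since $a\ge3\underline y$, it gives $\bar x\le1/3$.

One of $Z_{v1},Z_{w1}$ equals $-|\zeta|$. For the slope $X\in\{X_{v1},X_{w1}\}$ paired with it in the bound on $k_a$, we get $(1+X)(1-|\zeta|)\ge1-k_a>0$. Hence $|\zeta|<1$ and $|\zeta|\le k_a+\bar x$. It follows that
$$a(1-k_\star)\ge a(1-k_a)-2a\bar x\ge\sqrt n\,a_p+\bar y+2(\underline y-a\bar x)\ge\sqrt n\,a_p+\bar y.$$
The first inequality is strict if $\bar x>0$, because $s<1$. The last is strict if $\bar x=0$. ∎

*Remark.* The damping inequality may instead be assumed along one given solution. The argument then bounds that solution, since (16) holds by assumption and (15) follows if $\rho$ is unbounded along it.

### 6.2 An example

Let $\mathbf V_c=\mathbf 0$, $Z_v(0)=Z_w(0)=0$, and
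$$X_v(u)=-X_w(u)=-\bar xu,\qquad Y_v(u)=Y_w(u)=-y_0-\bar yu,$$
where $0<\bar x<1$ and $y_0,\bar y\ge0$. The path is a horizontal circle with $\boldsymbol\kappa=\langle0,0,-\kappa_0\rangle$, $\kappa_0>0$. The offsets $\mathbf p_{f,i}$ are vertical, and short enough that $k\ge(1+k_\xi)k_0$ for a fixed $k$.

Consider planar motions on $\mathcal M$ with $v_i=v>0$ and $w_i=p_i=q_i=0$ for all $i$. Every vehicle has surge velocity $u=\sqrt{U^2-v^2}$ and yaw rate $r=-\kappa_0U-\dot\beta$, where $\sin\beta=v/U$. Differentiation gives $u\dot\beta=(1-\vartheta)\dot v$, so (1) becomes
$$\big(1-\bar x(1-\vartheta)\big)\dot v=u(\bar x\kappa_0U-\bar yv)-y_0v.$$
The factor on the left lies in $[1-\bar x,1]$. Moreover, $U\ge\sqrt n\,v/(1-k)$ and $u\ge U\sqrt{1-(1-k)^2}$. Suppose that
$$\sqrt n\,\bar x\kappa_0>(1-k)\bar y.\tag{20}$$
Then $\dot v\ge c'v^2$ for some $c'>0$ and all large $v$. A solution that starts on $\mathcal M$ with large sway thus escapes in finite time.

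*The speed bound.* Take $\bar y=0$ and $y_0>0$. This describes a rigid body with diagonal mass and damping matrices and $\bar x=m_{11}/m_{22}$. Inequality (20) holds for every $n$. So the original assumptions alone do not make the closed loop exponentially stable: even solutions with zero error may fail to exist for all time.

*The factor $\sqrt n$.* Take $y_0=0$, $\bar y>0$ and $Z_v=Z_w=0$. The formulas of MPVP give
$$a_{\rm NSB}=\frac{\kappa_0}{1-k},\qquad a_v=\frac{\kappa_0}{u_{\min}(1-k)}+3\bar y,\qquad k_a\le5\bar x.$$
On $\mathcal M$, we have $Y_{\min}/X_{\max}\ge(\bar y/\bar x)\sqrt{1-(1-k)^2}$. For a fixed small $\bar x$, the printed condition therefore holds for all $n$. Yet (20) holds for large $n$. These coefficients are not derived from a mass matrix. They are an instance of the affine equations (1), for which MPVP compute their constants.

## 7. Conclusions and Future Work

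With the avoidance tasks inactive and exponential low-level tracking, two scalar inequalities give USGES of the NSB formation controller for bounded commanded speed. Under the path and damping conditions of Theorem 2(ii), a small-gain estimate supplies that bound near the zero-error manifold.

The escape in Section 6.2 arises because (4) raises the speed as the sway grows. A saturated speed law might remove this mechanism, but we have not analyzed it.

## Appendix A

### A.1 Bound on $\boldsymbol\omega_d$

We prove Lemma 1. Let $\mu=\|\boldsymbol\upsilon\|=\|\mathbf v_d\|$, and split $\mathbf d$ into parts $\mathbf d_\parallel$ and $\mathbf d_\perp$ parallel and orthogonal to $\boldsymbol\upsilon$. Then
$$\|\boldsymbol\omega_{\boldsymbol\upsilon}\|\le\|\boldsymbol\varpi\|+\|\mathbf d_\perp\|/\mu,\qquad\dot\mu/\mu=\theta+\tau,\quad\text{where }|\tau|=\|\mathbf d_\parallel\|/\mu.$$
The vector
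$$\mathbf b=\dot{\mathbf v}_d-(\dot\mu/\mu)\mathbf v_d-\varphi\langle0,\boldsymbol\eta^\perp\rangle$$
is orthogonal to $\mathbf v_d=\langle u_d,\boldsymbol\eta\rangle$, and its last two components are $\mathbf h-\tau\boldsymbol\eta$. Its first component is therefore at most $\|\boldsymbol\eta\|\|\mathbf h-\tau\boldsymbol\eta\|/u_d$ in absolute value. So $\|\mathbf b\|\le\mu\|\mathbf h-\tau\boldsymbol\eta\|/u_d$, and
$$\|\boldsymbol\omega_{\mathbf v_d}\|\le\frac{|\varphi|\|\boldsymbol\eta\|+\|\mathbf b\|}{\mu}\le\frac{|\varphi|\|\boldsymbol\eta\|}{\mu}+\frac{\|\mathbf h\|}{u_d}+\frac{\|\boldsymbol\eta\|\|\mathbf d_\parallel\|}{\mu u_d}.$$
By (6), $\|\boldsymbol\omega_d\|\le\|\boldsymbol\omega_{\boldsymbol\upsilon}\|+\|\boldsymbol\omega_{\mathbf v_d}\|$. Multiply by $u_d$ and use the Cauchy–Schwarz inequality $u_d\|\mathbf d_\perp\|+\|\boldsymbol\eta\|\|\mathbf d_\parallel\|\le\mu\|\mathbf d\|$. ∎

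### A.2 The slopes of the sway and heave coefficients

We prove (2). Let $m_{jl}$ be the entries of the mass matrix. For horizontal motion without current, the sway and yaw equations of the rigid body are
$$\begin{bmatrix}m_{22}&m_{26}\\m_{26}&m_{66}\end{bmatrix}\begin{bmatrix}\dot v\\\dot r\end{bmatrix}=-u\begin{bmatrix}m_{11}r\\(m_{22}-m_{11})v+m_{26}r\end{bmatrix}+\text{linear damping}+\text{actuation}.$$
The last two terms do not affect the slopes. Solving for $\dot v$ gives the standard expressions (cf. Fredriksen and Pettersen, 2006)
$$X_{v1}=\frac{m_{26}^2-m_{11}m_{66}}{m_{22}m_{66}-m_{26}^2},\qquad Y_{v1}=\frac{m_{26}(m_{22}-m_{11})}{m_{22}m_{66}-m_{26}^2}.$$
If $X_{v1}=0$, then $m_{26}^2=m_{11}m_{66}>0$, and so $Y_{v1}=m_{26}/m_{66}\ne0$. The same computation for heave and pitch shows that $X_{w1}=0$ implies $Y_{w1}\ne0$. ∎
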